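# Computational Limits for Detecting a Subhypergraph from Planted Clique in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a uniform hypergraph on $N$ vertices in which the edges inside a hidden vertex set have a different law from the rest. We prove lower bounds for polynomial-time testing, weak recovery and exact recovery, for every order and every size of the hidden set, from hypotheses about planted cliques in ordinary graphs. For Gaussian and dense Bernoulli edges the bounds are tight up to factors $N^{o(1)}$. Our main hypothesis is quantitative: cliques of size $\sqrt\nu/\omega$ in a random graph on $\nu$ vertices cannot be detected in time $\nu^{O(\sqrt{\log\omega})}$. The best known algorithms take time $\nu^{\Theta(\log\omega)}$. For recovering sets larger than $\sqrt N$ we also assume the partite planted clique conjecture. The main step shows that an array of signed subgraph counts of a single graph is pseudorandom.

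## 1. Introduction

Fix an integer $m\ge2$. A weighted $m$-uniform hypergraph on $[N]=\{1,\dots,N\}$ assigns a real number $A_e$ to every $m$-subset $e$. Given laws $P,Q$ and a size $n\ge m$, draw a uniformly random $n$-subset $S^*$, called the subhypergraph, and then draw independently
$$
A_e\sim\begin{cases}P,& e\subset S^*,\\ Q,&\text{otherwise.}\end{cases}\tag{1}
$$
*Testing* means distinguishing (1) from the model in which all entries have law $Q$. *Recovery* means estimating $S^*$.

Yuan and Shang [23], extending the graph case of [10], found the information limits of recovery. Under a regularity condition, weak recovery becomes possible when the Kullback–Leibler divergence $D=D(P\|Q)$ reaches the order $n^{-(m-1)}\log(N/n)$. Their estimator searches over all $n$-subsets, and they offer their limits as a benchmark for efficient algorithms. We ask how close an efficient algorithm can come.

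For $m=2$, reductions from planted clique give the computational limit of testing [3, 9, 16]. The partite planted clique conjecture gives a gap between testing and recovery [5]. For $m\ge3$ there are sharp lower bounds against low-degree polynomials [8]. The published reductions that we know of, however, start from a problem that already has high order. This is hypergraphic planted clique in [2, 15, 24], and noisy $k$-XOR or tensor PCA in [4]. For recovery with $n>\sqrt N$, Luo and Zhang [15] state hardness as a separate conjecture. In [14] they pose the open problem of deriving hypergraph hardness from planted clique in graphs.

The obstacle is a shortage of randomness. A graph on $d$ vertices has about $d^2$ random bits, while the hypergraph has about $d^m$ independent entries. Enlarging the graph dilutes its clique. We therefore do not try to approximate model (1) in total variation. We build a hypergraph whose entries are signed subgraph counts, and we show that any fast algorithm that notices their dependence gives an unexpectedly fast algorithm for planted clique. This follows the hardness-versus-randomness paradigm [12, 19, 22]. A generic pseudorandom generator does not serve here, because the output must also carry the planted signal.

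Table 1 summarizes the outcome. Throughout,
$$\Lambda=\min\{1,\;N/n^2\}.$$

**Table 1.** *Polynomial-time limits for Gaussian or dense Bernoulli edges, for any fixed $\varepsilon>0$. Hypotheses (A) and (B) concern graphs and are stated in Section 2.*

| Region | In polynomial time |
|---|---|
| $D\ge N^{\varepsilon}\Lambda^{m}$ | A powerful test exists |
| $D\le N^{-\varepsilon}\Lambda^{m}$ | All tests are powerless, under (A) |
| $D\ge N^{\varepsilon}\Lambda^{m-1}$ | Exact recovery is possible |
| $D\le N^{-\varepsilon}\Lambda^{m-1}$ | Weak recovery is impossible, under (A) and, if $n>\sqrt N$, (B) |

Thus efficient recovery misses the information limit by the factor $\min\{n,N/n\}^{m-1}N^{o(1)}$, which grows with the order. The last row gives the dense case of the recovery conjecture of [15], for estimators that succeed with high probability.

The results have two limitations. Hypothesis (A) is stronger than the usual planted clique conjecture. Also, our lower bounds need $P$ and $Q$ to approach each other at some polynomial rate, however slow. So we settle a noisy form of the problem in [14], and not the noiseless hyperclique form.

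## 2. Main Results

An algorithm is a randomized circuit, and polynomial time means polynomial size. A quantity is *negligible* if it is smaller than every inverse polynomial. Real arithmetic is done with polylogarithmically many bits, at negligible error. Circuits may sample from any fixed law, since such samples can be hardwired.

The *advantage* of a test is the absolute difference of its acceptance probabilities under the two hypotheses. A test is *powerless* if its advantage tends to $0$, and *powerful* if it tends to $1$. An estimator $\widehat S$ achieves *weak recovery* if $|\widehat S\,\triangle\, S^*|/n\to0$ in probability, and *exact recovery* if $\mathbb P(\widehat S=S^*)\to1$. We assume $\limsup n/N<1$.

Let $\mathrm{PC}(\nu,k)$ be the problem of testing $G(\nu,1/2)$ against the same graph with a clique added on a uniformly random $k$-set.

**Hypothesis (A).** For every $C$ there is a constant $\omega\ge2$ such that, for all large $\nu$, no circuit of size $\nu^{C\sqrt{\log\omega}}$ has advantage at least $1/2$ for $\mathrm{PC}(\nu,\lceil\sqrt\nu/\omega\rceil)$.

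The algorithm of Alon, Krivelevich and Sudakov [1] has exponent $\Theta(\log\omega)$, and no smaller order is known; see [13] for recent work on this trade-off. The Lovász–Schrijver hierarchy needs $\Theta(\log\omega)$ rounds [7]. The usual conjecture for $k=o(\sqrt\nu)$ corresponds to asking only that the exponent be unbounded.

**Hypothesis (B)** (partite planted clique [2]). Split the $\nu$ vertices into $k$ known equal blocks, and let the clique contain one uniform vertex from each block. If $k\le\nu^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, then polynomial-size circuits have advantage below $1/2$ for all large $\nu$.

We measure the signal by any $\lambda$ such that
$$
\Big|\frac{dP}{dQ}-1\Big|\le\lambda\quad\text{outside a set of $P$- and $Q$-measure } o(N^{-m}).\tag{2}
$$

**Theorem 2.1 (Testing).** *Assume (A) and (2). If $\lambda^2\le N^{-\varepsilon}\Lambda^m$ for a fixed $\varepsilon>0$, then every polynomial-time test is powerless.*

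The proof uses signed subgraph counts. Let $H$ be a graph with vertex set $V$, and attach to each $s\in V$ a copy of $[d]$, called a *part*. A *core* $Y$ is a family of signs $Y^{st}_{ab}=Y^{ts}_{ba}$, one for each pair of vertices $(s,a),(t,b)$ in different parts. A *weight* $x$ is a family of signs $x^s_a$, one for each vertex. Weights are multiplied entrywise. Put
$$
F_H(Y,x)=d^{-|V|/2}\sum_{a\in[d]^V}\ \prod_{s\in V}x^s_{a_s}\prod_{st\in E(H)}Y^{st}_{a_sa_t},\qquad F_\emptyset=1 .
$$
We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For uniform $(Y,x)$ we have $\|F_H\|_2=1$. For $R\subset V$, summing last over the parts in $R$ gives
$$
F_H(Y,x)=d^{-|R|/2}\sum_{b\in[d]^R}\sigma_b\,F_{H-R}(Y,xz_b),\tag{3}
$$
where
$$
\sigma_b=\prod_{s\in R}x^s_{b_s}\prod_{st\in E(H):\,s,t\in R}Y^{st}_{b_sb_t},\qquad (z_b)^s_a=\prod_{t\in R:\,st\in E(H)}Y^{st}_{ab_t}.
$$
Arguments are always restricted to the parts that the graph uses.

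Fix a graph $G$ and $\gamma>0$. A *configuration* consists of a set $U\subset[d]$ and sets $w_s\subset[d]$ with $|w_s|\le\sqrt d$, for $s\in V(G)$. Let $w$ be the set of vertices $(s,a)$ with $a\in w_s$. The *real array* is generated as follows.

- Draw a uniform core $Y$ and independent uniform weights $X_1,\dots,X_d$.
- Reset to $1$ the entries of $Y$ with both ends in $w$. For $i\in U$, also reset to $1$ the entries of $X_i$ on $w$.
- For each $e\subset[d]$ with $1\le|e|\le m$, put $x_e=\prod_{i\in e}X_i$. Let $\tau_e$ be $d^{-\gamma}F_G(Y,x_e)$ truncated to $[-1,1]$.
- Output conditionally independent signs $T_e$ with means $\tau_e$.

The first two steps describe edges of a planted clique graph, given the position of the clique. The *ideal array* $\mathcal T(U,\theta)$ has independent signs with means $\theta\,1\{e\subset U\}$. The value belonging to a configuration is
$$\theta=d^{-\gamma}\prod_s\big(|w_s|/\sqrt d\big).$$

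**Theorem 2.2 (Pseudorandomness).** *Assume (A). Fix $m\ge2$, $\gamma>0$, $c>0$ and an infinite set $\mathcal D$ of positive integers. There is a graph $G$ such that the following holds for infinitely many $d\in\mathcal D$. For every configuration, every circuit of size $d^c$ has advantage less than $d^{-c}$ between the real and ideal arrays.*

Computing the real array may take much longer than $d^c$, but the time is still polynomial. The proof turns a distinguisher into a fast method for approximating all the counts $F_H$. As in [12], it alternates a downward self-reduction, here (3), with a random self-reduction.

*Proof of Theorem 2.2.* We may take $c\ge10$ to be an integer. Suppose the theorem fails. Then for every $G$ and all large $d\in\mathcal D$, some configuration and some circuit of size $d^c$ have advantage at least $d^{-c}$. Put
$$c_1=c+m,\qquad p=3c_1+1,\qquad q=4p,\qquad c_2=c_1+q+1 .$$
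Fix $r$, and let $t=q+\lceil\sqrt r\rceil$ and $M=d^{t+q}$.

An *$\ell$-predictor* for $H$ is a real function $g(Y,x_1,\dots,x_\ell)$ that may also depend on a random seed. Its target is $F_H(Y,x_1\cdots x_\ell)$. Expectations are over uniform inputs and the seed.

- The *correlation* of $g$ is $|\mathbb E[gF_H]|$.
- It is *accurate* if $\|g-F_H\|_2\le d^{-p}$.
- Its *cost* is the size of a circuit that receives $Y$ and $\ell$ lists of $M$ weights, draws one seed, and evaluates $g$ on all $M^\ell$ tuples.

Let $C(j)$ be the least number such that every graph with at most $j$ vertices has an accurate $(m-1)$-predictor of cost at most $C(j)$. Direct summation gives $C(t+q)\le dM^m$ for large $d$.

Take a graph $H^*$ with $j+t$ vertices, where $j\ge q$, and an induced subgraph $H$ with $j$ vertices. Lemma 3.2 gives a bounded $m$-predictor with correlation at least $d^{-c_2}$ for a graph obtained from $H$ by deleting fewer than $q$ vertices. Lemma 3.3 turns it into an $(m-1)$-predictor for $H^*$, and Lemma 3.4 makes that predictor accurate. Hence
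$$
C(j+t)\le d^{c_3}\big(C(j+q)+M^m\big)
$$
for all large $d\in\mathcal D$, where $c_3$ depends only on $m$ and $c$.

Each use of this inequality gains $\lceil\sqrt r\rceil$ vertices. After $\lceil\sqrt r\rceil$ uses we obtain $C(r)\le d^{c_4\sqrt r}$, with $c_4$ independent of $r$. To approximate $F_H(Y,x)$, apply the predictor to a uniformly random factorization of $x$ into $m-1$ weights. Lemma 3.5 now shows that (A) fails. $\square$

We use Theorem 2.2 through a Gaussian problem. Put $\mu_0=d^{-3\gamma}$. For $U\subset[d]$, let $\mathcal W(U)$ consist of $\lceil\log^2d\rceil$ copies of each tensor
$$W_j=\mu_0\mathbf 1_U^{\otimes j}+Z_j\in(\mathbb R^d)^{\otimes j},\qquad 1\le j\le m,$$
where all noise entries are independent standard Gaussians. Lemma 3.7 shows that $\mathcal W(U)$ is hard to distinguish from $\mathcal W(\emptyset)$.

We need two further facts. First, by Lemma 3.6, an algorithm for (1) gives one for the Gaussian model
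$$\mu u^{\otimes m}+Z,\qquad u=\mathbf 1_{S^*},\tag{4}$$
for any $\mu\in[4\lambda,1]$. Second, suppose $W\sim\mathcal N(a,I)$ and a linear map $\Psi$ has operator norm $\|\Psi\|\le\sqrt v$. Adding independent $\mathcal N(0,vI-\Psi\Psi^{\top})$ noise to $\Psi W$ gives $\mathcal N(\Psi a,vI)$. We call this *completing the noise to variance $v$*. If the norm bound fails, we replace $\Psi$ by $0$.

*Proof of Theorem 2.1.* Put $\mu^2=16N^{-\varepsilon}\Lambda^m$ and $\gamma=\varepsilon/(100m)$, assuming as we may that $\varepsilon<1$. Suppose a polynomial-time test for (4) has advantage at least $\delta>0$ along a subsequence. If $n>N^{1-\varepsilon/(2m)}$, then $n^m\mu^2\to0$ and the two hypotheses merge in total variation. So we may assume $n\le N^{1-\varepsilon/(2m)}$. Then
$$d=\lfloor (N/n)^{2/(1+2\gamma)}\rfloor$$
satisfies $N^{\Omega(1)}\le d\le N^2$.

Given $\mathcal W(U)$, run $N^2$ rounds for each integer $K\in[d^{1/2-\gamma},\sqrt d]$. In a round, draw $\Psi\in\{0,1\}^{N\times d}$ with independent rows. A row equals each of the $d$ unit vectors with probability $n/(NK)$, and is zero otherwise. These probabilities sum to at most $(n/N)d^{1/2+\gamma}\le1$.

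The number $\|\Psi\|^2$ is the largest column sum. Each column sum has mean $n/K\le 2N^{4\gamma}/\Lambda$. Hence $\|\Psi\|^2\le N^{5\gamma}/\Lambda$ except with negligible probability, and then
$$\|(\mu/\mu_0)\Psi^{\otimes m}\|^2\le16N^{-\varepsilon+12\gamma+5m\gamma}\le1 .$$
Apply this map to every copy of $W_m$ and complete the noise to variance $1$. This gives independent copies of $\mu u^{\otimes m}+Z$ with $u=\Psi\mathbf 1_U$. Relabel each copy independently at random and run the test on it. Accept if, in some round, the acceptance frequency differs from its null mean by more than $\delta/2$.

If $U=\emptyset$, we accept with negligible probability by Hoeffding's inequality. If $|U|=K$, the entries of $u$ are independent $\mathrm{Bern}(n/N)$ variables. Call a round *good* if they sum to $n$, which has probability at least $1/(N+1)$. Goodness depends only on $U$ and the coins of that round. So a good round exists with probability $1-o(1)$, and the first one has the law of a single round conditioned to be good. It accepts with probability $1-o(1)$. This contradicts Lemma 3.7(a). $\square$

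We turn to recovery, where the exponent of $\Lambda$ is different.

**Theorem 2.3 (Recovery).** *Assume (A) and (2). If $n>\sqrt N$, assume (B) as well. If $\lambda^2\le N^{-\varepsilon}\Lambda^{m-1}$ for a fixed $\varepsilon>0$, then no polynomial-time estimator achieves weak recovery.*

Simple algorithms match both lower bounds in the standard examples.

**Corollary 2.4.** *Table 1 holds for $P=\mathcal N(\mu,1)$, $Q=\mathcal N(0,1)$. It also holds for $P=\mathrm{Bern}(p_1)$, $Q=\mathrm{Bern}(p_0)$ with $p_0\in(0,1)$ fixed.*

*Proof.* When $D\le N^{-\varepsilon}$, condition (2) holds with $\lambda=O(\sqrt D\log N)$. This gives the lower bounds.

For the upper bounds, first let $n>\sqrt N$. The sum of all entries is shifted by order $\sqrt D\,n^m$ and has variance $O(N^m)$. The degree of a vertex in $S^*$ is shifted by order $\sqrt D\,n^{m-1}$, and all degrees are sub-Gaussian with variance proxy $O(N^{m-1})$. Thresholding these statistics gives rows one and three. If $n\le\sqrt N$, those rows require $D\ge N^\varepsilon$. This occurs only in the Gaussian case, where every entry can then be classified correctly. $\square$

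Between the two thresholds, testing is easy. The reduction for recovery must therefore create informative degrees without knowing $U$. We draw this information first, and then draw the hidden set from the resulting posterior. Encoding a partite clique by a block matrix is the idea of the Bernoulli rotations of [2, 5]. Our sequence of Gaussian observations is in the spirit of stochastic localization [6].

*Proof of Theorem 2.3.* Put $\mu^2=16N^{-\varepsilon}\Lambda^{m-1}$ and $\gamma=\varepsilon/(100m)$, with $\varepsilon<1$. Suppose a polynomial-time estimator achieves weak recovery in (4), using the entries with increasing indices. In this Gaussian model, weak recovery requires $n^{m-1}\mu^2\to\infty$ [23, Theorem 2.1]. Passing to a subsequence, we treat two cases.

**(Small sets, $n\le\sqrt N$.)** A Gaussian instance of strength $\sqrt2\mu$ splits into two independent instances of strength $\mu$. Compute $\widehat S$ from the first. In the second, take the standardized sum of the edges inside $\widehat S$. It is standard Gaussian under the null, and its mean is of order $\mu n^{m/2}\to\infty$ under the alternative. This gives a powerful test, contradicting Theorem 2.1 with $\varepsilon/2$.

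**(Large sets, $n>\sqrt N$.)** Put $\rho=n/N$. Since $n^{m-1}\mu^2=16N^{-\varepsilon}\rho^{-(m-1)}$ diverges, $\rho\to0$. Let $d\in[N,2N)$ and $K\in[d^{1/2-\gamma},\sqrt d]$ be powers of two. Split $[d]$ into $K$ equal blocks. Split $[N]$ into $K$ groups of size at most $\lceil N/K\rceil$, one for each block. Put $\eta=N^{-\varepsilon/4}$ and $h=\lceil4/\varepsilon\rceil$. Given $\mathcal W(U)$, one round proceeds as follows.

- Draw $u^\circ\in\{0,1\}^N$ with independent $\mathrm{Bern}(\rho)$ entries. Draw $g_t\sim\mathcal N(\eta^{t+1}u^\circ,I)$ independently for $0\le t<h$. Put $\pi_t=\mathbb E[u^\circ\mid g_0,\dots,g_{t-1}]$ and $\pi=\pi_h$.
- Draw an $N\times d$ matrix $\Psi$ with independent entries. Here $\Psi_{ia}\sim\mathrm{Bern}(\pi(i))$ if the group of $i$ corresponds to the block of $a$, and $\Psi_{ia}=0$ otherwise. Put $\bar\Psi=\Psi-\mathbb E[\Psi\mid\pi]$.
- Define $L_ty=\sum_{l=1}^m\pi_t^{\otimes(l-1)}\otimes y\otimes\pi_t^{\otimes(m-l)}$ and $L_{-1}=0$. For $J\subset[m]$, let $\Phi_J$ map a tensor of order $|J|$ to one of order $m$, by applying $\bar\Psi$ in the positions $J$ and inserting $\pi$ in the others.
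- Using a separate copy $W_J$ of $W_{|J|}$ for each $J$, form
$$
\widetilde A=\mu(1-m)\pi^{\otimes m}+\sum_{t=0}^{h-1}\frac{\mu}{\eta^{t+1}}(L_t-L_{t-1})g_t+\sum_{|J|\ge2}\frac{\mu}{\mu_0}\Phi_JW_J .\tag{5}
$$
Complete the noise of each term in the two sums to variance $v=1/(h+2^m-m-1)$.
- Run the estimator on $\widetilde A$, and put $y=\bar\Psi^{\top}\mathbf 1_{\widehat S}$. With an unused copy of $W_2$, accept if $\langle y^{\otimes2},W_2\rangle>\|y\|^2\log N$.

We run $N^2$ rounds and accept if any round does. If $U=\emptyset$, this has negligible probability by the Gaussian tail bound. From now on let $U$ contain one element of each block.

*Norm bounds.* The following bounds fail with negligible probability. The posterior of $u^\circ$ is a product law, and observing $g_t$ adds $\eta^{t+1}g_t(i)-\eta^{2t+2}/2$ to the log-odds at $i$. Hence $\pi_t(i)\le2\rho$ and $|\pi_t(i)-\pi_{t-1}(i)|=O(\rho\eta^t\log N)$. Since $\rho^2N=1/\Lambda$,
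$$
\mu\|L_t-L_{t-1}\|=O(N^{-\varepsilon/2}\eta^t\log N),\qquad 0\le t\le h.\tag{6}
$$
The entries of $\bar\Psi$ are independent, centered and bounded by $1$. Their variances have row and column sums at most $\varsigma=O(N^\gamma\Lambda^{-1/2})$. The matrix Bernstein inequality [21] gives
$$\mathbb P(\|\bar\Psi\|\ge z)\le(N+d)\exp\{-z^2/(2\varsigma+2z/3)\}.$$
So $\|\bar\Psi\|^2\le N^{2\gamma}\Lambda^{-1/2}$. For $|J|\ge2$ it follows that
$$
\|\Phi_J\|^2=O\big(N^{2m\gamma}\Lambda^{-(m-|J|/2)}\big)=O\big(N^{2m\gamma}\Lambda^{-(m-1)}\big).
$$
Thus every linear map in (5), with its scalar factor, has norm $o(1)$.

*The law of $\widetilde A$.* Put $u=\Psi\mathbf 1_U=\pi+\bar\Psi\mathbf 1_U$. Given the $g_t$, this is a sample from the posterior of $u^\circ$. Therefore $u$ has independent $\mathrm{Bern}(\rho)$ entries, and the vectors $g_t-\eta^{t+1}u$ are independent standard Gaussians, independent of $u$.

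The map applied to $g_t$ depends only on $g_0,\dots,g_{t-1}$. Revealing the terms of (5) in order, each completed noise is therefore $\mathcal N(0,vI)$ given $u$ and the preceding terms. So the total noise is standard Gaussian and independent of $u$. Expanding $u=\pi+\bar\Psi\mathbf 1_U$ gives
$$
u^{\otimes m}=(1-m)\pi^{\otimes m}+L_hu+\sum_{|J|\ge2}\Phi_J\mathbf 1_U^{\otimes|J|}.
$$
The first sum in (5) telescopes, so the signal in (5) is $\mu u^{\otimes m}-\mu(L_h-L_{h-1})u$. By (6), the last term has norm $o(1)$. The completed noise of the term $J=[m]$ is independent of this shift and of the other noises. Removing the shift thus changes the law by $o(1)$ in total variation.

Conditioned on $\sum_iu_i=n$, an event of probability at least $1/(N+1)$, the pair $(u,\widetilde A)$ is therefore within $o(1)$ of model (4).

*Acceptance.* As in the proof of Theorem 2.1, consider the first round with $\sum_iu_i=n$. With probability $1-o(1)$ we have $|\widehat S|\le2n$ and
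$$\langle y,\mathbf 1_U\rangle=\langle\mathbf 1_{\widehat S},u-\pi\rangle\ge n/2 .$$
Then $\langle y^{\otimes2},W_2\rangle/\|y\|^2$ is Gaussian with variance $1$ and mean at least $\mu_0n/(8\|\bar\Psi\|^2)=\Omega(N^{1/2-5\gamma})$. So we accept with probability $1-o(1)$, uniformly in $K$ and $U$. This contradicts Lemma 3.7(b). $\square$

## 3. Proof of Additional Lemmas

### 3.1 Lemmas for pseudorandomness

We keep the notation of the proof of Theorem 2.2. Graphs are fixed while $d\to\infty$. Constant factors may depend on the graphs, but exponents written $d^{O(1)}$ depend only on $m$ and $c$.

We use Bonami's inequality [20, Theorem 9.21]: a polynomial $f$ of degree $j$ in independent uniform signs satisfies $\|f\|_l\le(l-1)^{j/2}\|f\|_2$ for $l\ge2$. In particular, if the degree and $\|f\|_2$ are bounded, truncating $f$ at a positive power of $d$ changes it negligibly in $L^2$.

For $I\subset V(G)$, let $F^I(x_e)$ be the part of the sum $F_G(Y,x_e)$ in which $a_s\in w_s$ exactly when $s\in I$. Put $F^{<}=\sum_{|I|<q}F^I$.

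**Lemma 3.1.** *Suppose $G$ has $q$ vertices that are adjacent to all other vertices. For every configuration and all $e,I$, we have $\|F^I(x_e)\|_2\le1$ and*
$$
\big\|\tau_e-\theta1\{e\subset U\}-d^{-\gamma}F^{<}(x_e)\big\|_2=O(d^{-p}).
$$

*Proof.* Let $V=V(G)$, and let $\partial I$ be the set of elements of $I$ with a neighbor outside $I$. Consider two terms of $F^I$, indexed by $a$ and $a'$. Their product has mean zero unless $a_s=a'_s$ for all $s\notin I$, because $x_e$ is uniform off $w$. It also has mean zero unless $a_s=a'_s$ for all $s\in\partial I$, because core entries leaving $w$ are uniform. Counting the remaining pairs gives
$$
\|F^I\|_2^2\le d^{-|V|}\,d^{|V|-|I|}\,d^{|\partial I|/2}\,d^{|I|-|\partial I|}=d^{-|\partial I|/2}.
$$
If $q\le|I|<|V|$, then $|\partial I|\ge q$. Indeed, either $I$ contains all $q$ special vertices, or it misses one and $\partial I=I$. For these sets, $\|F^I\|_2\le d^{-q/4}=d^{-p}$.

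If $e\subset U$, then $F^V(x_e)=d^\gamma\theta$ exactly. Otherwise $x_e$ is uniform on $w$ too, so $\|F^V(x_e)\|_2\le d^{-|V|/4}\le d^{-p}$. Finally, the truncation in $\tau_e$ is negligible by Bonami's inequality. $\square$

**Lemma 3.2 (Prediction).** *Let $H$ have $j\ge q$ vertices. Form $G$ by adding $q$ vertices adjacent to all others. Suppose that, for some configuration, a circuit of size $d^c$ distinguishes the real and ideal arrays of $G$ with advantage at least $d^{-c}$. Then some graph $H'$, obtained from $H$ by deleting fewer than $q$ vertices, has an $m$-predictor $g$ with $|g|\le1$, correlation at least $d^{-c_2}$, and cost at most $d^{O(1)}(C(j+q)+M^m)$.*

*Proof.* **Step 1: a hybrid argument** [22]. Order the at most $d^m$ entries by increasing $|e|$, and change them from ideal to real one at a time. At some entry $e$, the acceptance probability changes by at least $d^{-c_1}$. With the earlier entries real and the later ones ideal, let $\phi$ be half the difference of the circuit's outputs at $T_e=1$ and $T_e=-1$. Then
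$$
\big|\mathbb E[\phi\,(\tau_e-\theta1\{e\subset U\})]\big|\ge d^{-c_1}.\tag{7}
$$
Every earlier set $e'$ omits an element of $e$.

**Step 2: approximating the earlier entries.** Let $\chi$ be the $0$–$1$ indicator of the vertices outside $w$. As in (3),
$$
F^I(x_{e'})=d^{-|I|/2}\sum_{b'\in\prod_{s\in I}w_s}\sigma_{b'}\,F_{G-I}(Y,x_{e'}z_{b'}\chi).\tag{8}
$$
For one term, obtain $(Y^\circ,y^\circ)$ from $(Y,x_{e'}z_{b'})$ by replacing all coordinates that touch $w$ with fresh signs. On the parts of $G-I$ this pair is uniform. The count in that term equals the average of $F_{G-I}(Y^\circ,y^\circ\iota)$ over the weights $\iota$ that equal $1$ off $w$ and are constant on each $w_s$.

Approximate each of these values by an accurate $(m-1)$-predictor, applied to an independent uniform factorization of $y^\circ\iota$. The sum (8) has at most $d^{|I|/2}$ terms. So this approximates $F^{<}(x_{e'})$ within $O(d^{-p})$ in $L^2$. By Lemma 3.1, after truncation to $[-1,1]$, it approximates $\tau_{e'}$ equally well.

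Define $\widetilde\phi$ like $\phi$, using these approximate means for the earlier entries. Under the natural coupling, $\mathbb P(\phi\ne\widetilde\phi)=O(d^{m-p})$, so $\|\phi-\widetilde\phi\|_2=o(d^{-c_1})$. By (7), Lemma 3.1 and Cauchy–Schwarz, some $I$ with $|I|<q$ satisfies
$$|\mathbb E[\widetilde\phi\, F^I(x_e)]|=\Omega(d^{-c_1}).$$
Let $R$ be the union of $I$ and the $q$ added vertices, and put $H'=G-R$. Expand $F^I$ over $R$ as in (3). Since $|R|<2q$, some $b\in[d]^R$ satisfies
$$
\big|\mathbb E[\widetilde\phi\,\sigma_b\,F_{H'}(Y,x_ez_b\chi)]\big|\ge d^{-c_2}.\tag{9}
$$

**Step 3: embedding the input.** Let $(Y',x_1,\dots,x_m)$ be an input for $H'$, and write $e=\{i_1,\dots,i_\ell\}$. Call a coordinate *free* if it lies within the parts of $H'$ and does not touch $w$. On the free coordinates set
$$
Y=Y',\qquad X_{i_l}=x_l\ \ (l<\ell),\qquad X_{i_\ell}=x_\ell\cdots x_m\,z_b .
$$
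All other variables and coins of the experiment form the seed. The seed determines $z_b$ and $\sigma_b$. Hence the experiment has its correct law, and $x_ez_b=x_1\cdots x_m$ on the free coordinates. Put $g=\sigma_b\widetilde\phi$.

It remains to implement the factorizations of Step 2. Let $\bar x_l$ equal $x_l$ on the free coordinates and $1$ elsewhere. The seed also determines every $z_{b'}$ in (8). Since $e'$ omits an element of $e$, each weight $y^\circ\iota$ is the product of a seed-determined weight $y_0$ and at most $m-1$ of the $\bar x_l$. Pad the latter to $m-1$ factors with all-one weights. Multiply these factors by masks, drawn as part of the seed, that are uniform subject to having product $y_0$. The result is a uniform factorization, and each factor depends on at most one $x_l$.

Consequently, one batch evaluation of cost at most $C(j+q)$ serves a given call in Step 2 for all $M^m$ tuples. There are $O(d^{m+q/2})$ calls. The remaining work is $d^{O(1)}$ per tuple, which proves the cost bound.

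Finally, $g$ ignores the input coordinates that touch $w$. So it is orthogonal to every term of $F_{H'}(Y',x_1\cdots x_m)$ that meets $w$. Its correlation is therefore the left side of (9). $\square$

**Lemma 3.3 (Summation).** *Let $H'=H^*-R$ with $d^{|R|}\le M$, and let $g$ be an $m$-predictor for $H'$ with $|g|\le1$. Then $H^*$ has an $(m-1)$-predictor $g'$ with $\|g'\|_2\le1$ and the same correlation, at additional cost $d^{O(1)}M^m$.*

*Proof.* Use the notation of (3) with $x=x_1\cdots x_{m-1}$. Draw a uniform weight $\xi$ and put
$$
g'=d^{-|R|/2}\sum_{b\in[d]^R}\sigma_b\;g(Y,x_1\xi,x_2,\dots,x_{m-1},z_b\xi).
$$
For each $b$, the arguments of $g$ are independent and uniform, and the product of the weights is $xz_b$. Neither these arguments nor $F_{H'}(Y,xz_b)$ involve the coordinates of $x_1$ in the parts $R$. As functions of those coordinates, the $\sigma_b$ are orthonormal. Hence $\|g'\|_2=\|g\|_2$, and (3) gives $\mathbb E[g'F_{H^*}]=\mathbb E[gF_{H'}]$. One batch evaluation of $g$ suffices, with $(z_b\xi)_b$ as the last list. $\square$

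The next lemma uses the vertex-resampling operator, as in [11, 18], together with polynomial extrapolation.

**Lemma 3.4 (Self-correction).** *Let $g$ be an $(m-1)$-predictor for $H$ with $\|g\|_2\le1$, correlation at least $d^{-c_2}$ and cost $C$. Then $H$ has an accurate $(m-1)$-predictor of cost at most $d^{O(1)}(C+M^m)$.*

*Proof.* Let $H$ have $j$ vertices, and put $\delta=\mathbb E[gF_H]$. For $\rho\in[0,1]$, transform the input as follows.

1. Multiply each vector $x_l^s$ and each block $Y^{st}$ by its own uniform sign. Let $\kappa$ be the product of the signs used for all the $x_l^s$ and for the blocks with $st\in E(H)$.
2. Mark each vertex $(s,a)$ independently with probability $1-\rho$. Multiply each coordinate that touches a marked vertex by its own uniform sign.
3. Permute each part uniformly at random.

Let $g_\rho$ be $\kappa$ times the value of $g$ on the transformed input. The transformation preserves the uniform law, so $\|g_\rho\|_2\le1$.

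Average $g_\rho$ over the transformation and the seed, and expand in monomials. Step 1 keeps the monomials that have odd degree in every $x_l^s$, and odd degree in $Y^{st}$ exactly when $st\in E(H)$. Step 2 multiplies a monomial touching $i$ vertices by $\rho^i$. Step 3 projects onto symmetric functions. The average is thus
$$\sum_{i\ge j}\rho^if_i,$$
where the $f_i$ are orthogonal, do not depend on $\rho$, and satisfy $\sum_i\|f_i\|_2^2\le1$. A surviving monomial on exactly $j$ vertices uses one vertex of each part, so it is a term of $F_H(Y,x_1\cdots x_{m-1})$. Hence $f_j=\delta F_H$.

Put $L=j(c_2+p+1)$. For $1\le l\le L$ put $\rho_l=l\,d^{-1/j}$ and $\alpha_l=(-1)^{l-1}\binom Ll\rho_l^{-j}$. The $L$-th finite difference annihilates polynomials of degree below $L$. Therefore $\sum_l\alpha_l\rho_l^i$ equals $1$ for $i=j$ and $0$ for $j<i<j+L$. For $i\ge j+L$ its absolute value is at most $2^L\rho_L^L=O(d^{-c_2-p-1})$. Also $\sum_l|\alpha_l|=O(d)$.

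Let $\bar g_l$ be the average of $d^{2(c_2+p+2)}$ independent runs of $g_{\rho_l}$ on the same input. Its sampling error is at most $d^{-c_2-p-2}$ in $L^2$. So $\delta^{-1}\sum_l\alpha_l\bar g_l$ is within $O(d^{-p-1})$ of $F_H$. The transformation acts on each argument separately, so each run needs one batch evaluation of $g$. $\square$

These approximations are guaranteed only for uniform inputs. The next lemma shows that they either remain accurate when a clique is planted, or fail in a way that reveals the clique.

**Lemma 3.5.** *Let $p\ge7$ and $c_4$ be constants. Suppose that for every $r$ the following holds for infinitely many $d$. Every graph $H$ with at most $r$ vertices has a circuit $\widehat F_H$ of size $d^{c_4\sqrt r}$ with $\|\widehat F_H-F_H\|_2\le d^{-p}$ on uniform inputs. Then (A) is false.*

*Proof.* Fix $\omega\ge2$. Let $r=\lceil C_0\log\omega\rceil$ for a large absolute constant $C_0$, and let $\nu=(r+1)d$. We solve $\mathrm{PC}(\nu,\lceil\sqrt\nu/\omega\rceil)$ with circuits of size $d^{c_4\sqrt r+O(1)}$, which suffices.

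Write the edges as signs, and replace each by a uniform sign with probability $1/2$. Split the vertices at random into parts $0,\dots,r$ of size $d$. Let $w_s$ be the set of clique vertices in part $s$. Then $|w_s|/\sqrt d\to\alpha:=1/(\omega\sqrt{r+1})$ in probability. Let $Y$ be the core on the parts $1,\dots,r$. Let $x^s_a$ be the majority of the signs from $(s,a)$ to part $0$, with ties broken at random.

Under the null, $(Y,x)$ is uniform. Under the alternative, given $w$, its coordinates are independent. Core entries inside $w$ have mean $1/2$. Weights on $w$ have a mean tending to $\beta=\mathbb P(|\mathcal N(0,1)|\le\alpha/2)\ge\alpha/3$. All other coordinates are uniform.

For $h\in\{0,1,2^{-1},\dots,2^{-r}\}^r$, obtain $x^{(h)}$ by multiplying each $x^s_a$ by an independent sign of mean $h_s$. Truncate every $\widehat F_H$ to $[-d,d]$, and put $\widehat F_\emptyset=1$. For a graph $H$ on a subset of $[r]$ with largest vertex $s$, define
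$$
\Delta_H(Y,x)=\widehat F_H(Y,x)-d^{-1/2}\sum_{b\in[d]}x^s_b\,\widehat F_{H-s}(Y,xz_b).
$$
We always have $|\Delta_H|\le2d^{3/2}$. Under the null, (3) and the orthogonality of the $x^s_b$ give $\|\Delta_H\|_2=O(d^{-p})$. So the event $\mathcal E_{H,h}=\{|\Delta_H(Y,x^{(h)})|>1/d\}$ has null probability $O(d^{2-2p})$.

**Case 1: some $\mathcal E_{H,h}$ has probability at least $d^{-4}$ under the alternative.** Repeat the whole experiment $d^{10}$ times on the input graph, and accept if the event ever occurs. The type I error is $O(d^{12-2p})=o(1)$.

For the power we use reverse hypercontractivity [17]. If $\zeta,\zeta'$ are uniform sign vectors with independent coordinate pairs of correlation $1/2$, and $f_1,f_2\ge0$, then
$$\mathbb E[f_1(\zeta)f_2(\zeta')]\ge(\mathbb E\sqrt{f_1})^2(\mathbb E\sqrt{f_2})^2 .$$
Fix the clique, and let $\zeta,\zeta'$ be the non-clique edges before and after the noise. Let $f_2\in[0,1]$ be the probability of the event given $\zeta'$. By symmetry, $\mathbb Ef_2\ge d^{-4}$ for every clique. Let $f_1$ indicate the set $\mathcal B$ of inputs on which one repetition succeeds with probability below $d^{-9}$. Then $d^{-9}\mathbb P(\mathcal B)\ge d^{-8}\mathbb P(\mathcal B)^2$, so $\mathbb P(\mathcal B)\le1/d$. The power is therefore $1-o(1)$.

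**Case 2: every $\mathcal E_{H,h}$ has probability below $d^{-4}$ under the alternative.** Then every $\Delta_H(Y,x^{(h)})$ has second moment $O(1/d)$. With probability $1-o(1)$ over $w$, all these conditional second moments are $o(1)$ and all $|w_s|=(\alpha+o(1))\sqrt d$. Fix such a $w$, and let $\mathrm{err}(H,h)$ be the conditional $L^2$ norm of $(\widehat F_H-F_H)(Y,x^{(h)})$. By (3),
$$
(\widehat F_H-F_H)(Y,x)=\Delta_H(Y,x)+d^{-1/2}\sum_bx^s_b\,(\widehat F_{H-s}-F_{H-s})(Y,xz_b).
$$
Apply this to $x^{(h)}$. The terms with $b\notin w_s$ are orthogonal. In them, $x^{(h)}z_b$ has the law of $x^{(h')}$, where $h'$ is $h$ set to zero at the neighbors of $s$. There are at most $\sqrt d$ terms with $b\in w_s$. In them the law is that of $x^{(h'')}$, where $h''$ is $h$ halved at the neighbors of $s$. In both cases the weight is independent of the core of $H-s$. Hence
$$\mathrm{err}(H,h)\le o(1)+\mathrm{err}(H-s,h')+\mathrm{err}(H-s,h'').$$
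Iterating at most $r$ times from $h=(1,\dots,1)$ shows that $\widehat F_H-F_H\to0$ in probability under the alternative too.

Under both hypotheses we can therefore compute, up to an error tending to zero in probability,
$$
\Sigma=\sum_{H:\,V(H)=[r]}F_H=d^{-r/2}\sum_a\prod_sx^s_{a_s}\prod_{s<t}\big(1+Y^{st}_{a_sa_t}\big).
$$
Under the alternative, write $\Sigma=\sum_I\Sigma^I$ according to $I=\{s:a_s\in w_s\}$. The law of large numbers gives $\Sigma^{[r]}\to\Gamma:=(\alpha\beta)^r(3/2)^{\binom r2}$.

Now let $l=r-|I|\ge1$. Only pairs $a,a'$ that agree outside $I$ contribute to the second moment of $\Sigma^I$. Those that also agree somewhere in $I$ contribute $o(1)$. Thus
$$
\|\Sigma^I\|_2^2\to(\alpha\beta)^{2|I|}(9/4)^{\binom{|I|}2}2^{\binom l2}
=\Gamma^2(\alpha\beta)^{-2l}(4/9)^{l(r-l)}(8/9)^{\binom l2}\le\Gamma^2\psi^{2l},
$$
where $\psi=(\alpha\beta)^{-1}(8/9)^{(r-1)/4}$. Since $(\alpha\beta)^{-1}\le3\omega^2(r+1)$, a large $C_0$ ensures $(1+\psi)^r-1\le0.01$. So $\|\Sigma-\Sigma^{[r]}\|_2\le0.01\,\Gamma+o(1)$. Under the null, $\|\Sigma\|_2=2^{\binom r2/2}\le\psi^r\Gamma\le0.01\,\Gamma$. By Chebyshev's inequality, thresholding at $\Gamma/2$ has advantage above $0.9$. $\square$

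### 3.2 Lemmas for testing and recovery

The first lemma is a simple version of the changes of law in [3, 9, 16].

**Lemma 3.6.** *Suppose $|dP/dQ-1|\le\lambda$ outside a set of $P$- and $Q$-measure at most $\delta$, and let $2\lambda\le\beta\le1$. There is a channel that maps a sign of mean $0$ to $Q$, and a sign of mean $\beta$ to a law within $2\delta$ of $P$ in total variation. Consequently, under (2), model (4) with $\mu\in[4\lambda,1]$ can be mapped to within $o(1)$ of model (1) with the same $S^*$. The same map sends pure noise to the null model.*

*Proof.* Let $f=dP/dQ-1$ on the good set and $f=0$ elsewhere. Put $\bar f=f-\mathbb E_Qf$. Then $|\bar f|\le2\lambda$ and $|\mathbb E_Qf|\le\delta$. Map a sign $\sigma$ to a sample from $(1+\sigma\bar f/\beta)Q$. The two output laws are $Q$ and $(1+\bar f)Q$, and the second is within $2\delta$ of $P$.

For the consequence, apply the channel to the signs of the entries with increasing indices. The sign of $\mathcal N(\mu,1)$ has mean at least $\mu/2\ge2\lambda$. $\square$

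**Lemma 3.7.** *Fix $m$, $\gamma\in(0,1/10)$, an exponent $c_0$ and an infinite set $\mathcal D$. Say that a circuit detects a family of sets if it accepts $\mathcal W(\emptyset)$ with negligible probability, and accepts $\mathcal W(U)$ with probability $1-o(1)$ uniformly over the family.*

*(a) Under (A), circuits of size $d^{c_0}$, $d\in\mathcal D$, cannot detect the family $\{U:d^{1/2-\gamma}\le|U|\le\sqrt d\}$.*

*(b) Let $\mathcal D$ consist of powers of two. Under (A) and (B), the following is impossible. For every power of two $K\in[d^{1/2-\gamma},\sqrt d]$, a circuit of size $d^{c_0}$ detects the sets with one element in each of $K$ equal blocks, with errors uniform in $K$.*

*Proof.* Suppose such circuits exist. We first convert $\mathcal T(U,\theta)$ into $\mathcal W(U)$ for a known $\theta\in[d^{-2\gamma},1]$. For each $e$, there are $O(\log^2d)$ entries of $\mathcal W(U)$ whose indices form the set $e$. Their joint likelihood ratio, between $e\subset U$ and $e\not\subset U$, is within $\mu_0\log^3d\le\theta/2$ of $1$ outside a set of negligible measure. So Lemma 3.6 generates them from $T_e$ with negligible error.

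For unknown $\theta$, try every value on a grid of spacing $d^{-m-1}$, and accept if any trial accepts. Moving $\theta$ to the nearest grid point changes the ideal array by at most $1/d$ in total variation. The resulting circuit accepts $\mathcal T(\emptyset,0)$ with probability $o(1)$. It accepts $\mathcal T(U,\theta)$ with probability $1-o(1)$ for all $U$ in the family and all $\theta\ge d^{-2\gamma}$. Its size is at most $d^c$, where $c$ depends only on $c_0$ and $m$.

Apply Theorem 2.2 with this $c$. Let $G$ be the resulting graph, let $r=|V(G)|$, and restrict to the infinitely many $d$ that the theorem provides. Given a graph on $\nu=(r+1)d$ vertices, split it into parts $0,\dots,r$. Read $Y$ from the edges among the parts $1,\dots,r$, and read $X_i$ from the edges at vertex $i$ of part $0$. Compute the array, which takes size $d^{r+m+1}$, and run the circuit. Given the clique, this is the real array of the corresponding configuration. Without a clique, it is the real array of the empty configuration. In either case, replacing it by the ideal array changes the acceptance probability by at most $d^{-c}$.

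For (a), fix any $\omega\ge2$ and take clique size $\lceil\sqrt\nu/\omega\rceil$. With probability $1-o(1)$, every part contains $(1+o(1))\sqrt d/(\omega\sqrt{r+1})$ clique vertices. Then $|w_s|\le\sqrt d$, the set $U$ is in the family, and $\theta\ge d^{-2\gamma}$. We obtain advantage $1-o(1)$ with an exponent that does not depend on $\omega$. This contradicts (A).

For (b), let $K$ be the power of two in $[d^{1/2-\gamma/r},2d^{1/2-\gamma/r})$. Take a partite instance with $k=(r+1)K$ blocks, and place $K$ blocks in each part. Then $U$ is in the family, every $|w_s|=K$, and $\theta\ge d^{-2\gamma}$. We obtain advantage $1-o(1)$ although $k\le\nu^{1/2-\gamma/(2r)}$. This contradicts (B). $\square$
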